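\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\ex}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{SD}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\that}{\widehat{\theta}}
\newcommand{\chat}{\widehat{c}}
\newcommand{\phat}{\widehat{p}}
\newcommand{\G}{\mathcal{G}}

\title{A short proof of the optimal flattening theorem\\
for Gaussian predictive densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gaussian predictive densities with a given location estimate and one
data-dependent scale, under Kullback--Leibler loss. Mukherjee and Johnstone
showed that, under second moment conditions, the best attainable risk is an
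explicit function of the mean square error of the location, up to an error that
stays bounded as the dimension grows. They also showed that an estimated scale
attains this risk to the same accuracy. We obtain both statements from one
elementary inequality, by comparing the scale with the realized quadratic loss
instead of its mean. The proof uses only $\log t\le t-1$ and the Cauchy--Schwarz
inequality. Its bound on the excess risk holds in finite dimension and does not
require the loss to concentrate. Short proofs of the accompanying James--Stein
and sparse minimax theorems are also given.
\end{abstract}

\noindent\emph{AMS subject classifications:} Primary 62C20; secondary 62M20.\\
\emph{Keywords:} predictive density, Kullback--Leibler risk, loss estimation,
shrinkage, sparsity.

\section{Introduction and main result}

\subsection{Background}
A forecaster observes a past vector $X$ and must report a density
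$\phat(\cdot\,|X)$ for a future vector $Y$. The two vectors are independent and
share an unknown mean $\theta\in\RR^n$.

\medskip\noindent\textbf{Orthogonal Gaussian predictive model}
\[
X\sim N(\theta,I),\qquad Y\sim N(\theta,rI).
\]
Units are chosen so that the past variance is one, and the variance ratio
$r\in(0,\infty)$ is known and fixed. With $p_\theta$ the density of $Y$, the
predictive risk is the expected Kullback--Leibler loss
\[
\rho(\theta,\phat)
=\ex_\theta\int p_\theta(y)\log\frac{p_\theta(y)}{\phat(y\,|X)}\,dy .
\]

The plug-in density $N(\that,rI)$ ignores the error in the location estimate
$\that$, and can be improved \citep{Aitchison75}. Bayes predictive densities
under shrinkage priors were studied by \citet{Komaki01} and \citet{George06};
they are usually not Gaussian. Within the Gaussian family,
\citet{Fourdrinier11} improve on plug-in rules by expanding the variance,
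\citet{Xu11} give oracle inequalities for empirical Bayes rules, and
\citet{Okudo22} match posterior moments. The main theorem of \citet{MJ12},
hereafter MJ, treats a general location estimate. It says how much the density
should be flattened and what risk results.

\subsection*{Our contributions}
We give a simpler proof of that theorem, with its hypotheses and conclusions
unchanged. The only earlier proof we know is that of MJ, which has two halves.
The upper bound (their Lemma~2.6) introduces a surrogate risk in which the scale
in the denominators is replaced by its mean, and then controls a bias term and
two covariances. The lower bound (their Lemmas~2.5 and~2.7) controls a third
covariance, using a variance inequality for reciprocals (their Lemma~A.3).

Here the excess risk of any scale is written exactly, as the mean of one
nonnegative quantity, and this quantity is bounded once. The two assertions of
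the theorem are that bound for a constant scale and for the estimated scale.
There is no surrogate risk, no separate lower bound argument, and no need for
the variance of the reciprocal loss. The proof also shows why flattening works:
the scale has to track the loss, whether or not the loss concentrates.

Several ingredients are borrowed. The pointwise optimal scale is identified in
Lemma~2.5 of MJ. The function $t-1-\log t$ is the entropy loss of
\citet{James61}, and its symmetrization corresponds to the divergence of
\citet{Jeffreys46}. Taking the realized loss as the target is the viewpoint of
loss estimation \citep{Johnstone88}.

\subsection{Description of the main results}

\subsubsection*{Notation and preliminaries}
We consider a sequence of parameters $\theta\in\RR^n$ and estimates
$\that=\that(X)$, and suppress the index $n$. Moments are computed at $\theta$.
We write $\sd$ for standard deviation, and $\|V\|_2=(\ex V^2)^{1/2}$ for a real
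random variable $V$. The quadratic loss, the quadratic risk and the ideal
flattening coefficient are
\[
L=\|\that-\theta\|^2,\qquad q=\ex L,\qquad \IF=1+\frac{q}{nr}.
\]
A \emph{scale} is a measurable function $c=c(X)$ that is almost surely positive.
The class $\G[1]$ consists of the densities $g[\that,c]=N(\that,crI)$. The best
risk at $\theta$ among those centered at $\that$ is
\[
\rho_0(\theta,\that)=\inf_{c}\rho(\theta,g[\that,c]),
\]
the infimum being over all scales.

Given an estimate $U=U(X)$ of $q$, put $\chat=1+U/(nr)$. As in MJ, we take
$\chat>0$ almost surely, since otherwise $g[\that,\chat\,]$ is not defined. Their
Reasonable Asymptotic Square Loss (RASL) conditions are, as $n\to\infty$,
\begin{align*}
&\textbf{P1.}\ \ q=O(n), &&\textbf{P2.}\ \ \var L=O(n),\\
&\textbf{P3.1.}\ \ |\ex U-q|=O(n^{1/2}), &&\textbf{P3.2.}\ \ \var U=O(n),\\
&\textbf{P3.3.}\ \ \var(1/\chat\,)=O(n^{-1}).
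\end{align*}
The class $\mathcal A$ contains the estimates $\that$ for which these hold with
some $U$.

\subsubsection*{Results}
The main result is Theorem~1.1 of MJ.

\begin{thm}\label{thm:main}
If $\that\in\mathcal A$, then as $n\to\infty$,
\begin{equation}\label{eq:first}
\Big|\rho_0(\theta,\that)-\frac n2\log\Big(1+\frac q{nr}\Big)\Big|=O(1).
\end{equation}
Moreover, for every scale $\chat=1+U/(nr)$ satisfying P3.1--P3.3,
\begin{equation}\label{eq:second}
\rho(\theta,g[\that,\chat\,])-\rho_0(\theta,\that)=O(1).
\end{equation}
\end{thm}

MJ state two further theorems in their introduction. Neither is needed for
Theorem~\ref{thm:main}, but both follow quickly from the same starting point. The
first concerns the James--Stein estimate.

\begin{thm}\label{thm:js}
Let $\that=\{1-(n-2)/\|X\|^2\}X$ and
$\chat=1+(nr)^{-1}\{n-(n-2)^2/\|X\|^2\}_+$. For all $n\ge10$, $\theta\in\RR^n$
and $r>0$,
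\[
\rho(\theta,g[\that,\chat\,])-\rho_0(\theta,\that)\le\frac{2.1}{r^2},
\qquad
\Big|\rho(\theta,g[\that,\chat\,])-\frac n2\log\IF\Big|\le\frac{14.2}{r^2}.
\]
\end{thm}

This implies Theorem~1.2 of MJ, in which both right sides exceed $14.9\,r^{-2}$.
For their Theorem~1.3, let $\G[p]$ be the class of product Gaussian estimates
$\prod_iN(\that_i(X),r\,c_i(X))$, and let $\Theta(n,s)$ be the set of vectors in
$\RR^n$ with at most $s$ nonzero coordinates.

\begin{thm}\label{thm:sparse}
If $s=s_n$ are positive integers with $s/n\to0$, then
\[
\inf_{\phat\in\G[p]}\ \sup_{\theta\in\Theta(n,s)}\rho(\theta,\phat)
=(1+o(1))\,r^{-1}s\log(n/s).
\]
\end{thm}

\subsection{Organization of the paper}
Section~\ref{sec:proof} contains the whole proof of Theorem~\ref{thm:main}.
Section~\ref{sec:violation} examines its hypotheses, and Section~\ref{sec:js}
proves Theorem~\ref{thm:js}. Section~\ref{sec:sparse} proves
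Theorem~\ref{thm:sparse}.

\section{Flattening and optimal error in $\G[1]$}

\paragraph{Heuristic idea.}
A forecaster who was told the realized loss $L$ would use the scale
\[
W=1+\frac{L}{nr}\ \ge 1 .
\]
Any other scale $c$ pays a penalty of order $n(W-c)^2$, unless $c$ is close to
zero. Both $\IF$ and $\chat$ lie within about $n^{-1/2}$ of $W$, so both should
pay a bounded penalty.

\subsection{Determining $\rho_0$ and the excess risk}\label{sec:proof}
Assume $q<\infty$, and let $h(t)=t-1-\log t\ge0$. The Kullback--Leibler loss of
$g[\that,c]$ is
\begin{equation}\label{eq:loss}
\frac n2\log c+\frac{nr+L}{2cr}-\frac n2
=\frac n2\Big(\log c+\frac Wc-1\Big)
=\frac n2\big\{\log W+h(W/c)\big\}.
\end{equation}
At a fixed $\theta$, the variable $W$ is itself a scale, and $h(1)=0$. Hence
\begin{equation}\label{eq:excess}
\rho_0(\theta,\that)=\frac n2\,\ex\log W,
\qquad
\rho(\theta,g[\that,c])-\rho_0(\theta,\that)=\frac n2\,\ex\,h(W/c).
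\end{equation}

\begin{lem}\label{lem:key}
Let $W\ge1$ and $c>0$ be random variables, and put $\delta=\|W-c\|_2$.
\begin{enumerate}
\item[(a)] If $c\ge1$, then $\ex\,h(W/c)\le\delta^2$.
\item[(b)] If $\delta<1$ and $\tau=\sd(1/c)<\infty$, then
$\ex\,h(W/c)\le(2\delta^2+\delta\tau)/(1-\delta^2)$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $D=W-c$. Since $h\ge0$,
\[
h(W/c)\le h(W/c)+h(c/W)=\frac Wc+\frac cW-2=\frac{D^2}{Wc}=:T .
\]
For every constant $k\ge1$,
\begin{equation}\label{eq:pointwise}
T\le\frac{D^2}{W}\big\{k+(1/c-k)_+\big\}\le kD^2+|D|\,(1/c-k)_+ ,
\end{equation}
because $W\ge1$, and because $1/c>k$ forces $c<1$ and so $0<D<W$.

Taking $k=1$ proves (a). It also shows that $\ex T<\infty$ in case (b), where
$D$ and $1/c$ are square integrable. In that case now take
$k=2+\ex T=\ex(W/c+c/W)$. Then $k\ge\ex(1/c)$, so
$(1/c-k)_+\le|1/c-\ex(1/c)|$. By \eqref{eq:pointwise} and the Cauchy--Schwarz
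inequality,
\[
\ex T\le(2+\ex T)\,\delta^2+\delta\tau ,
\]
and rearranging gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:loss}, the constant scale $c=\ex W=\IF\ge1$ has risk exactly
$\frac n2\log\IF$. So \eqref{eq:excess} and Lemma~\ref{lem:key}(a) give
\begin{equation}\label{eq:ideal}
0\le\frac n2\log\IF-\rho_0(\theta,\that)\le\frac n2\var W=\frac{\var L}{2nr^2},
\end{equation}
and \eqref{eq:first} follows from P2. For the scale $c=\chat$, conditions P2,
P3.1 and P3.2 give
\[
\delta=\frac{\|U-L\|_2}{nr}\le\frac{\sd(U)+|\ex U-q|+\sd(L)}{nr}=O(n^{-1/2}),
\]
while P3.3 says that $\tau=O(n^{-1/2})$. By Lemma~\ref{lem:key}(b),
$\ex\,h(W/\chat\,)=O(n^{-1})$, and \eqref{eq:second} follows from
\eqref{eq:excess}.
\end{proof}

\subsection{Outside the RASL conditions}\label{sec:violation}
The proof used neither P1 nor the normality of $X$, and its bounds are uniform
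over any set of parameters on which the conditions hold uniformly. Assertion
\eqref{eq:first} needs only P2. Assertion \eqref{eq:second} needs only $q<\infty$,
P3.3 and $\ex(U-L)^2=O(n)$.

Condition P3.3 can be avoided by truncating $U$. Since $L\ge0$, we have
$|U_+-L|\le|U-L|$. Lemma~\ref{lem:key}(a) therefore gives, for every $n$ and
every statistic $U$,
\begin{equation}\label{eq:plus}
\rho\Big(\theta,g\Big[\that,1+\frac{U_+}{nr}\Big]\Big)-\rho_0(\theta,\that)
\le\frac{\ex(U-L)^2}{2nr^2}.
\end{equation}

This covers estimates whose loss does not concentrate. For example, let $B$ be
the indicator of $\{X_1>0\}$ and let $\mathbf 1$ be the vector of ones. Take
$\that=X+B\mathbf 1$ and $U=n(1+B)$. With $Z=X-\theta$,
\[
L-U=\|Z\|^2-n+2B\langle Z,\mathbf 1\rangle,
\qquad\text{so}\qquad \|L-U\|_2\le(\sqrt2+2)\sqrt n .
\]
By \eqref{eq:plus}, the excess risk is at most $6r^{-2}$ for all $n$ and
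$\theta$. Yet at $\theta=0$ we have $\sd(L)\sim\sd(U)=n/2$, so both P2 and P3.2
fail.

\subsection{Dimension-free bounds for the James--Stein estimate}\label{sec:js}
This subsection uses two published results. Call a function of $X$
\emph{regular} if it is weakly differentiable and both it and its gradient have
finite second moment.
\begin{itemize}
\item If the coordinates of $\that$ are regular and
$U=\|\that-X\|^2+2\operatorname{div}\that-n$ is Stein's unbiased risk estimate,
then
\begin{equation}\label{eq:sure}
\ex(U-L)^2
=\ex\big[4\|\that-X\|^2+4\operatorname{tr}\{(\nabla\that)^2\}-2n\big].
\end{equation}
This is Theorem~3.1 of \citet{Bellec21}, which extends Theorem~3 of
\citet{Stein81}.
\item If $f$ is regular, then $\var f(X)\le\ex\|\nabla f(X)\|^2$. This is the
Gaussian Poincar\'e inequality \citep[Theorem~3.20, extended by
density]{BLM13}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:js}]
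Put $S=\|X\|^2$ and $t=(n-2)/S$. The law of $S$ is a Poisson mixture of
$\chi^2_\nu$ laws with $\nu\ge n$, and
$\ex(\chi^2_\nu)^{-j}=\prod_{i=1}^j(\nu-2i)^{-1}$ for $\nu>2j$. The Jacobian
$\nabla\that$ has the eigenvalue $1-t$ with multiplicity $n-1$, and the
eigenvalue $1+t$. Thus $U=n-(n-2)^2/S$, and both $\that$ and $U$ are regular for
$n\ge10$.

Conditionally on $\nu$, the mean of $nS^{-2}-S^{-1}$ is
$(n-\nu+4)/\{(\nu-2)(\nu-4)\}$, which is at most $4/\{(n-2)(n-4)\}$. So
\eqref{eq:sure} gives
\[
\ex(U-L)^2=2n+4(n-2)^2\,\ex(nS^{-2}-S^{-1})
\le2n+16\,\frac{n-2}{n-4}\le4.2\,n ,
\]
and the first bound follows from \eqref{eq:plus}. By the Poincar\'e inequality,
\[
\var U\le4(n-2)^4\,\ex S^{-3}\le\frac{4(n-2)^3}{(n-4)(n-6)}\le10.7\,n .
\]
Hence $\var L\le(\sqrt{4.2}+\sqrt{10.7})^2n\le28.4\,n$. By \eqref{eq:ideal} and
the first bound, both $\frac n2\log\IF$ and $\rho(\theta,g[\that,\chat\,])$ lie
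in $[\rho_0,\ \rho_0+14.2\,r^{-2}]$. This proves the second bound.
\end{proof}

\section{Minimax predictive risk of $\G[p]$ under sparsity}\label{sec:sparse}
MJ outline a proof of Theorem~\ref{thm:sparse}. The result reappears as
Proposition~1 of \citet{MJ15}, with the full proof deferred to a supplement. We
include an argument for completeness and claim no novelty for it. It combines
\eqref{eq:loss} with three known tools: soft thresholding \citep{Donoho94}, the
independent blocks prior (see \citealp{MJ15}), and matching of posterior moments
(see \citealp{Okudo22}).

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
\emph{Upper bound.} By \eqref{eq:loss}, $g[\that,1]$ has risk $q/(2r)$. Take
$\that_i=\operatorname{sign}(X_i)(|X_i|-\lambda)_+$ with
$\lambda^2=2\log(n/s)$. Every coordinate has mean square error at most
$(1+\lambda)^2$, since $|\that_i-X_i|\le\lambda$. With $\phi$ the standard normal
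density, a null coordinate has mean square error
\[
2\int_0^\infty u^2\phi(u+\lambda)\,du\le e^{-\lambda^2/2}=s/n .
\]
Thus $q\le s(1+\lambda)^2+s\sim2s\log(n/s)$ on $\Theta(n,s)$.

\emph{Lower bound.} Fix $\gamma\in(0,1)$, and put $m=\lfloor n/s\rfloor$ and
$\mu=(2\gamma\log m)^{1/2}$. Split the first $sm$ coordinates into $s$ blocks of
size $m$. Independently in each block, set one uniformly chosen coordinate of
$\theta$ equal to $\mu$. Set all other coordinates to zero. This prior is
supported on $\Theta(n,s)$, and for $i$ in a block $J$,
\[
p_i:=P(\theta_i=\mu\,|\,X)=e^{\mu X_i}\Big/\sum_{j\in J}e^{\mu X_j}.
\]
The loss of an estimate in $\G[p]$ is the sum of the nonnegative terms
$\frac12(\log c_i+W_i/c_i-1)$, where $W_i=1+(\that_i-\theta_i)^2/r$. Each term
is affine in $W_i$. So by \eqref{eq:loss} its posterior mean is at least
\[
\frac12\log\ex(W_i\,|\,X)
\ge\frac12\log\Big(1+\frac{\mu^2p_i(1-p_i)}r\Big)
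\ge\frac{\mu^2p_i(1-p_i)}{2(r+\mu^2p_i)},
\]
where we used $\var(\theta_i\,|\,X)=\mu^2p_i(1-p_i)$ and
$\log(1+x)\ge x/(1+x)$. For bounded $f$ we have
$\ex\{p_if(X)\}=m^{-1}\ex\{f(X)\,|\,\theta_i=\mu\}$. Summing over the $sm$
coordinates, the Bayes risk is at least
\[
\frac{s\mu^2}2\,
\ex\Big(\frac{1-p_1}{r+\mu^2p_1}\,\Big|\,\theta_1=\mu\Big).
\]
Given $\theta_1=\mu$, we have $X_1=\mu+O_P(1)$. The other $m-1$ observations in
its block are independent standard normals, whose maximum is
$(1+o_P(1))(2\log m)^{1/2}$. With probability tending to one this maximum
exceeds $X_1+1$, and then $p_1\le e^{-\mu}$. By bounded convergence the last
expectation tends to $1/r$. The minimax risk is therefore at least
$(\gamma+o(1))\,r^{-1}s\log(n/s)$. Let $\gamma\uparrow1$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Aitchison(1975)]{Aitchison75}
Aitchison, J. (1975). Goodness of prediction fit.
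\emph{Biometrika} \textbf{62}, 547--554.

\bibitem[Bellec and Zhang(2021)]{Bellec21}
Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and
other applications in high-dimensional inference.
\emph{Ann. Statist.} \textbf{49}, 1864--1903. arXiv:1811.04121.

\bibitem[Boucheron et~al.(2013)]{BLM13}
Boucheron, S., Lugosi, G. and Massart, P. (2013).
\emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Donoho and Johnstone(1994)]{Donoho94}
Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet
shrinkage. \emph{Biometrika} \textbf{81}, 425--455.

\bibitem[Fourdrinier et~al.(2011)]{Fourdrinier11}
Fourdrinier, D., Marchand, \'E., Righi, A. and Strawderman, W. E. (2011). On
improved predictive density estimation with parametric constraints.
\emph{Electron. J. Stat.} \textbf{5}, 172--191.

\bibitem[George et~al.(2006)]{George06}
George, E. I., Liang, F. and Xu, X. (2006). Improved minimax predictive
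densities under Kullback--Leibler loss.
\emph{Ann. Statist.} \textbf{34}, 78--91.

\bibitem[James and Stein(1961)]{James61}
James, W. and Stein, C. (1961). Estimation with quadratic loss.
\emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.} \textbf{1}, 361--379.

\bibitem[Jeffreys(1946)]{Jeffreys46}
Jeffreys, H. (1946). An invariant form for the prior probability in estimation
problems. \emph{Proc. Roy. Soc. London Ser. A} \textbf{186}, 453--461.

\bibitem[Johnstone(1988)]{Johnstone88}
Johnstone, I. M. (1988). On inadmissibility of some unbiased estimates of loss.
In \emph{Statistical Decision Theory and Related Topics IV}, Vol.~1, 361--379.
Springer.

\bibitem[Komaki(2001)]{Komaki01}
Komaki, F. (2001). A shrinkage predictive distribution for multivariate normal
observables. \emph{Biometrika} \textbf{88}, 859--864.

\bibitem[Mukherjee and Johnstone(2012)]{MJ12}
Mukherjee, G. and Johnstone, I. M. (2012). On the within-family
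Kullback--Leibler risk in Gaussian predictive models. arXiv:1212.0325.

\bibitem[Mukherjee and Johnstone(2015)]{MJ15}
Mukherjee, G. and Johnstone, I. M. (2015). Exact minimax estimation of the
predictive density in sparse Gaussian models.
\emph{Ann. Statist.} \textbf{43}, 937--961.

\bibitem[Okudo and Komaki(2022)]{Okudo22}
Okudo, M. and Komaki, F. (2022). Predictive densities for multivariate normal
models based on extended models and shrinkage Bayes methods. arXiv:2212.03444.

\bibitem[Stein(1981)]{Stein81}
Stein, C. (1981). Estimation of the mean of a multivariate normal distribution.
\emph{Ann. Statist.} \textbf{9}, 1135--1151.

\bibitem[Xu and Zhou(2011)]{Xu11}
Xu, X. and Zhou, D. (2011). Empirical Bayes predictive densities for
high-dimensional normal models.
\emph{J. Multivariate Anal.} \textbf{102}, 1417--1428.

\end{thebibliography}
\end{document}
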